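# Which Matrix Groups Have Provably Symmetric Programs? A Classification for Integer Programs with Bounded Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hoare logic of Mehta and Hsu uses group actions as assertions, and its completeness was left open. We ask whether a symmetric function can always be programmed so that the logic proves its symmetry. We answer this for every finitely generated group $\Gamma\le GL_n(\mathbb Z)$, acting on all tuples of integer tensors. Programs may use ring operations, comparisons, and *bounded division*, where divisors are bounded by a function of the elapsed time.

In this setting, every computable invariant function has a provable implementation if and only if $\Gamma$ is virtually solvable and arithmetic. For equivariant functions with tensor outputs, the condition is that $\Gamma$ is virtually unipotent. For arbitrary linear actions on the output, it is that $\Gamma$ is finite. The negative results are unconditional lower bounds on running time. They rest on a separation theorem for Zariski dense groups and on strong approximation.

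## 1 Introduction

A function can have a symmetry that its program hides. The greatest common divisor of two integers is unchanged by $SL_2(\mathbb Z)$, yet Euclid's algorithm takes very different paths on two related inputs. The gap matters for verification, because a compositional proof must follow the symmetry through the program.

Mehta and Hsu [2025] introduced a Hoare logic for such proofs, with group actions as pre- and post-conditions. They proved soundness and left completeness open. Read literally, completeness fails for a shallow reason. The result of $x_1:=0;\ x_2:=0$ is invariant under swapping the inputs, but no action can be placed between the two assignments: the first merges $(0,0)$ with $(1,0)$ and does not merge their swaps.

Program logics usually repair such failures with ghost variables or rewriting rules. We ask what remains when every change to the program is allowed. *Does every computable function with a given symmetry have some implementation for which the logic proves that symmetry?*

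**Prior work.** Completeness theorems for relational Hoare logics describe which alignments of given programs can be turned into proofs [Nagasamudram and Naumann 2021; Nagasamudram et al. 2023]. They do not say which functions have a program whose related runs stay aligned. Lower bounds for integer computation trees exclude such programs for particular functions, notably coprimality [Mansour et al. 1991]. We know of no earlier classification by symmetry group.

**Our work.** We classify all finitely generated groups $\Gamma$ of integer matrices. Inputs range over all tuples of tensors, and programs have bounded division.

| Post-conditions | Every computable symmetric function has a provable program iff $\Gamma$ is |
|---|---|
| trivial actions (invariance) | virtually solvable and arithmetic |
| tensor actions (equivariance) | virtually unipotent |
| all linear actions | finite |

The positive results use only the published rules and the published finite syntax of assertions. The negative results allow arbitrary actions as intermediate assertions, so no richer assertion language avoids them.

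**Outline.** Section 2 gives an overview. Our contributions follow.

1. We state the classification and extract an algebraic constraint from any derivation (Section 3).
2. We construct provable programs for the groups in the table (Section 4).
3. We prove a separation theorem for Zariski dense groups, and exhibit a function with no provable program in every remaining case (Section 5).
4. We apply the classification to examples (Section 6).

Sections 7 and 8 discuss related work and conclude. The longer proofs are in the appendices.

## 2 Technical Overview

### 2.1 Matrix Groups and Their Actions

Let $\Gamma\le GL_n(\mathbb Z)$ be finitely generated. Its *Zariski closure* $\mathbf G\subseteq GL_n(\mathbb C)$ is the set of invertible matrices satisfying every polynomial equation that holds on $\Gamma$. It is an algebraic group defined over $\mathbb Q$. We write $\mathbf G^\circ$ for its identity component and $\mathbf G(\mathbb Z)$ for $\mathbf G\cap GL_n(\mathbb Z)$. Every finite-index subgroup of $\Gamma\cap\mathbf G^\circ$ is Zariski dense in $\mathbf G^\circ$.

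**Definition 2.1.** The group $\Gamma$ is *arithmetic* if it has finite index in $\mathbf G(\mathbb Z)$. It is *unipotent* if all eigenvalues of its elements equal $1$. It has a property *virtually* if some finite-index subgroup has it.

**Definition 2.2.** A *linear action* of $\Gamma$ is a homomorphism $\Gamma\to GL_k(\mathbb Z)$. A *tensor action* is a finite direct sum of the actions on $(\mathbb Z^n)^{\otimes d}$, for $d\ge0$.

Tensor actions describe scalars, vectors and higher tensors under a change of coordinates. They extend to all $n\times n$ matrices $g$, and $g\cdot v$ is polynomial in $g$.

A subset of $\mathbb R^k$ is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

### 2.2 A Warm-up Example

Consider the shear $(x_1,x_2)\mapsto(x_1+x_2,x_2)$. The function that returns $x_1\bmod x_2$ for $x_2>0$, and $0$ otherwise, is invariant. Repeated subtraction is not a provable implementation, because the shear changes its number of iterations. Writing $[\cdot]$ for a truth value, we can instead use:

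```
i := 0;  c := [i < x2];
while c do { i := i + 1;  c := [i < x2] };
y := [i = x2] * (x1 mod i)
```

Every assignment writes an invariant value, so the shear itself serves as the assertion at every point. The factor $[i=x_2]$ is needed because triples also constrain unreachable states.

Our general construction has the same shape. It searches through descriptions of orbits until it finds the orbit of the input. Each description must be testable by one fixed expression.

### 2.3 Where Rewriting Fails

A provable program finishes its output after the same number of steps on all inputs in an orbit. In boundedly many steps it can only test polynomial inequalities and congruences.

These tests fail in two ways. They cannot recognize a non-arithmetic group inside $\mathbf G(\mathbb Z)$. And if $\Gamma$ is not virtually solvable, some orbit has impostors that satisfy the same equations and any prescribed congruence. The main difficulty is to show that inequalities do not help in either case.

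## 3 Symmetry Program Logic

### 3.1 Programming Model

We use the language of Mehta and Hsu, which leaves the set of operations as a parameter. A state $\sigma\in\Sigma$ maps a finite set $\mathit{Vars}$ of variables to integers. Commands are **skip**, single assignments, sequences, conditionals, **while** loops, and **for** loops that repeat their body a fixed number of times. Guards are variables, and nonzero means true. All loops are assumed to terminate.

Our operations are $+$, $-$, $\times$, the test $[e\le e']$, and floor division and remainder. The last two return $0$ on divisor $0$. Boolean connectives, equality tests and conditional expressions are definable from these. A *step* is an executed assignment.

**Definition 3.1.** A program has *bounded division* if, for every $t$, the divisors evaluated in the first $t$ steps of its runs form a finite set.

This includes all programs without division, and all programs that divide only by constants or by counters that start at zero. Every total computable function has such a program.

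### 3.2 Triples and Proof Rules

An assertion $(G,a_V)$ is an action of a finitely presented group $G$ on the values of the variables in $V$, with each generator given by expressions. It acts on $\Sigma$ by fixing the other variables. For a homomorphism $\varphi:G\to G'$, the triple $(G,a_V)\ C\ (G',b_W)_\varphi$ is *valid* if
$$[\![C]\!](a_g\sigma)\quad\text{and}\quad b_{\varphi(g)}([\![C]\!]\sigma)\quad\text{agree on }W$$
for all $g$ and $\sigma$. The identity homomorphism is written $\mathbf{eq}$.

Mehta and Hsu prove their rules sound. We recall the features of each rule that we need.

- SKIP preserves any assertion. SEM-ASSGN derives every valid triple about one assignment, and ASSGN derives some of them.
- SEQ composes two triples whose shared assertion is over all of $\mathit{Vars}$.
- IF needs the same triple for both branches, and a pre-condition that fixes the guard.
- WHILE needs a body that preserves an assertion $(G,a_V)$ with homomorphism $\mathbf{eq}$. The action must fix the guard, and $V$ must contain the guard and all assigned variables. FOR is similar, with no guard and any homomorphism.
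- CONST and ID are axioms whose post-conditions concern only variables that the program never assigns.
- LIFT and CONS-2 replace the pre-condition by one whose transformations of $\Sigma$ are among the old ones.
- CONS-1 replaces the post-condition by an action on a subset of its variables that agrees with it there, along a homomorphism.
- DIR-PROD joins two post-conditions on disjoint variables, for the same pre-condition and program.
- FREE-PROD joins two triples over $\mathit{Vars}$ for the same program. The new pre-action is generated by the two old ones.

As in the original logic, a semantic side condition may be used whenever it is true.

### 3.3 The Classification

We regard an action of $\Gamma$ as an assertion through any finitely presented group that maps onto $\Gamma$, such as the free group on its generators. Let $a$ and $b$ be linear actions on $\mathbb Z^k$ and $\mathbb Z^m$. A function $F:\mathbb Z^k\to\mathbb Z^m$ is *equivariant* if $F(a_gx)=b_gF(x)$ for all $g$ and $x$.

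**Definition 3.2.** Let $x$ and $y$ be disjoint tuples of variables. A program $C$, which may use further variables, *implements* $F$ if it always ends with $y$ equal to $F$ of the initial $x$. The implementation is *provable* if
$$\vdash(\Gamma,a_x)\ C\ (\Gamma,b_y)_{\mathbf{eq}}.$$
The logic is *complete up to rewriting* for $(a,b)$ if every total computable equivariant $F$ has a provable implementation with bounded division.

**Theorem 3.3 (Classification).** *Let $\Gamma\le GL_n(\mathbb Z)$ be finitely generated. The logic is complete up to rewriting for all tensor actions $a$ and*

1. *all trivial actions $b$, if and only if $\Gamma$ is virtually solvable and arithmetic;*
2. *all tensor actions $b$, if and only if $\Gamma$ is virtually unipotent;*
3. *all linear actions $b$, if and only if $\Gamma$ is finite.*

*Whenever the condition fails, there are a computable equivariant $F$ of the corresponding kind and a single orbit on which every implementation of $F$ with bounded division has unbounded running time.*

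### 3.4 What a Derivation Says about a Program

A run has *settled* a variable $w$ once the command that remains to be executed contains no assignment to $w$. Let $T_w(C,\sigma)$ be the number of steps until this happens.

**Lemma 3.4.** *If $\vdash(G,a_V)\ C\ (G',b_W)_\varphi$, then $T_w(C,a_g\sigma)=T_w(C,\sigma)$ for all $g$, $\sigma$ and $w\in W$. This holds even if the derivation uses arbitrary group actions as assertions.*

Call an implementation *bounded on* $X\subseteq\mathbb Z^k$ if, for some $t$, it settles its outputs within $t$ steps whenever $x\in X$ and the other variables start at $0$. By Lemma 3.4, a provable implementation is bounded on every orbit.

**Lemma 3.5.** *Suppose $F$ has an implementation with bounded division that is bounded on an orbit $\Gamma v$. Then there are $N\ge1$, finitely many semialgebraic sets $S_i\subseteq\mathbb R^k$, and polynomial maps $P_i$ over $\mathbb Q$ such that*

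- *the $S_i$ cover $\Gamma v\cap(v+N\mathbb Z^k)$, and*
- *$F=P_i$ on $S_i\cap(v+N\mathbb Z^k)$.*

Both lemmas are proved in Appendix B.

**Corollary 3.6.** *Suppose in addition that $a$ is a tensor action and $F$ is the indicator function of a set $Y\supseteq\Gamma v$. Then there is a semialgebraic $S\subseteq M_n(\mathbb R)$ such that, for all $g\in GL_n(\mathbb Q)$ with $g\cdot v\in v+N\mathbb Z^k$,*
$$g\in\Gamma\ \Longrightarrow\ g\in S\ \Longrightarrow\ g\cdot v\in Y.$$

*Proof.* Let $S$ consist of the $g$ such that $g\cdot v\in S_i$ and $P_i(g\cdot v)=1$ for some $i$. ∎

## 4 Constructing Provable Programs

### 4.1 From Schemes to Derivations

We first isolate the information needed by the search in Section 2.2.

**Definition 4.1.** A *scheme* for $F$ consists of a $\{0,1\}$-valued expression $\theta(x,p)$, a tuple of expressions $\eta(x,p)$, and a recursively enumerable set of *good* parameters $p\in\mathbb Z^r$, such that:

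1. for each fixed $p\in\mathbb Z^r$, the divisors in $\theta$ and $\eta$ are bounded as $x$ varies;
2. for good $p$, the set $\{x:\theta(x,p)=1\}$ is $\Gamma$-invariant, and $\eta(x,p)=F(x)$ on it;
3. these sets, for good $p$, cover $\mathbb Z^k$.

**Theorem 4.2.** *Let $a$ and $b$ be linear actions. An equivariant function with a scheme has a provable implementation with bounded division.*

There are two obstacles, both caused by unreachable states. Assertions cannot say that the current parameter is good, so the program checks a Diophantine certificate of goodness. Assertions also cannot say that an output variable is zero, so introducing the action $b$ one coordinate at a time needs a separate construction.

### 4.2 Solvable Arithmetic Groups

For these groups, a real orbit contains only finitely many integer orbits, and congruences tell them apart. One expression therefore tests membership in every orbit.

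**Lemma 4.3.** *Let $\Gamma$ be virtually solvable and arithmetic, with a tensor action on $\mathbb Z^k$. There are an expression $\theta(x,p)$ satisfying Definition 4.1(1) and a recursively enumerable set of parameters $p=(v,N,c,d)$ for which $\theta(\cdot,p)$ is the indicator function of $\Gamma v$. Every $v\in\mathbb Z^k$ occurs in such a parameter.*

**Theorem 4.4.** *If $\Gamma$ is virtually solvable and arithmetic, $a$ is a tensor action and $b$ is trivial, then the logic is complete up to rewriting for $(a,b)$.*

*Proof.* Extend the parameters of Lemma 4.3 by a vector $w$, require $w=F(v)$, and put $\eta=w$. This is a scheme, so Theorem 4.2 applies. ∎

### 4.3 Unipotent Groups

For equivariance, the output must also be transported along the orbit. For a unipotent group, polynomials of uniformly bounded degree do this.

**Theorem 4.5.** *Let $a$ and $b$ be linear actions under which some finite-index subgroup of $\Gamma$ acts by unipotent matrices. Then the logic is complete up to rewriting for $(a,b)$.*

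Appendix C proves Theorem 4.2, Lemma 4.3 and Theorem 4.5.

## 5 Functions with No Provable Program

Call a total computable equivariant function *hard* if there is an orbit on which none of its implementations with bounded division is bounded. By Lemma 3.4, a hard function has no provable implementation with bounded division.

### 5.1 A Separation Theorem

Inequalities can define a Zariski dense proper subgroup. For example, $x>0$ defines $\langle2\rangle$ inside $\langle2,-1\rangle\le\mathbb R^\times$. The next theorem shows that they can do little more.

**Theorem 5.1 (Separation).** *Let $\Gamma_0\le\Delta\le\Lambda\le GL_n(\mathbb R)$ be groups with the same Zariski closure, and suppose this closure is connected. If a semialgebraic set $S$ satisfies*
$$\Gamma_0\subseteq S\cap\Lambda\subseteq\Delta,$$
*then $\Delta$ has finite index in $\Lambda$. If $\Delta$ is also normal in $\Lambda$, then $\lambda^2\in\Delta$ for every $\lambda\in\Lambda$.*

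The proof, in Appendix D, takes limits of elements of $\Gamma_0$ up to positive scaling. Among the limits of minimal rank we find a compact group. Compact groups are algebraic, so Zariski density shows that the inequalities can see only a finite vector of signs.

**Theorem 5.2.** *If $\Gamma$ is virtually solvable and not arithmetic, then the indicator function of $\Gamma\subseteq M_n(\mathbb Z)$ is a hard invariant function.*

*Proof.* Left multiplication on $M_n(\mathbb Z)$ is a tensor action, and $\Gamma$ is the orbit of the identity. Its indicator function is computable by Lemma A.1.

Suppose that some implementation with bounded division is bounded on this orbit, and take $N$ and $S$ from Corollary 3.6. Put
$$\Lambda=\{\lambda\in\mathbf G^\circ(\mathbb Z):\lambda\equiv1\bmod N\},\qquad\Gamma_0=\Delta=\Gamma\cap\Lambda.$$
These groups have closure $\mathbf G^\circ$, and $S\cap\Lambda=\Gamma_0$. By Theorem 5.1, $\Gamma_0$ has finite index in $\Lambda$, and hence in $\mathbf G(\mathbb Z)$. So $\Gamma$ is arithmetic, a contradiction. ∎

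### 5.2 Hidden Stabilizers

The next two hard functions use a tensor whose stabilizer is invisible over $\mathbb Q$.

**Lemma 5.3.** *Let $\ell>n+1$ be prime and $K$ a Galois number field. Let $H\le GL_n(K)$ be a finite Galois-stable group with $h^\ell=1$ for all $h\in H$. Then there are a tensor action and an integer vector $v$ such that:*

1. *$h\cdot v=v$ for all $h\in H$;*
2. *$g\mapsto g\cdot v$ is injective on $GL_n(\mathbb Q)$;*
3. *the following equivariant function into $M_n(\mathbb Z)$ is computable:*
$$F_H(x)=\begin{cases}g&\text{if }x=g\cdot v\text{ with }g\in GL_n(\mathbb Z),\\0&\text{if there is no such }g.\end{cases}$$

*Proof.* Let $q=|H|$, and let matrices act on $\bigoplus_{j=1}^qM_n^{\otimes j}$ by left multiplication in each factor. The vector $\sum_{h\in H}(h,h^{\otimes2},\dots,h^{\otimes q})$ is rational by Galois stability. Let $v$ be a positive multiple with integer entries. It is fixed by $H$.

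For any linear form $\xi$ on $M_n(\mathbb C)$, the vector $g\cdot v$ determines the first $q$ power sums of the $q$ numbers $\xi(gh)$. By Newton's identities, it determines their multiset. If $g\cdot v=g'\cdot v$, choosing $\xi$ injective on $gH\cup g'H$ gives $g^{-1}g'\in H$. No rational $n\times n$ matrix has order $\ell$, since the $\ell$th cyclotomic polynomial has degree $\ell-1>n$. This proves (2).

Taking $\xi$ to be a coordinate, we compute from $x$ a monic polynomial that must vanish at that entry of $g$. This leaves finitely many integer matrices to check, which proves (3). ∎

**Theorem 5.4.** *If $\Gamma$ is not virtually unipotent, then some $F_H$ is a hard function between tensor actions.*

*Proof.* An eigenvalue $\zeta$ of an integer matrix congruent to $1$ modulo $3$ makes $(\zeta-1)/3$ an algebraic integer. If $\zeta$ is a root of unity, all conjugates of this integer have modulus below $1$, so $\zeta=1$. The elements of $\Gamma$ congruent to $1$ modulo $3$ are not all unipotent. Hence some $\gamma\in\Gamma$ has an eigenvalue that is not a root of unity.

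Replace $\gamma$ by a power so that the closure $\mathbf A$ of $\langle\gamma\rangle$ is connected. Then $\mathbf A$ is the product of a nontrivial torus and a unipotent group. For a prime $\ell>n+1$, its $\ell$-torsion subgroup $H$ is finite, nontrivial and Galois-stable. Take $v$ from Lemma 5.3.

Suppose $F_H$ is not hard, and apply Lemma 3.5 to $\Gamma v$. The Zariski closed sets
$$\{g\in\mathbf A:P_i(g\cdot v)=g\}$$
cover the powers of $\gamma$ that are congruent to $1$ modulo $N$. These powers are dense in the irreducible variety $\mathbf A$, so one of the sets is all of $\mathbf A$. For $1\ne h\in H$ we get $h=P_i(h\cdot v)=P_i(v)=1$, a contradiction. ∎

### 5.3 Nonsolvable Groups

When $\Gamma$ is not virtually solvable, it is hard even to decide whether $F_H(x)$ is nonzero.

**Theorem 5.5.** *If $\Gamma$ is not virtually solvable, then for a suitable $H$ and $v$ as in Lemma 5.3, the indicator function of $GL_n(\mathbb Z)\cdot v$ is a hard invariant function.*

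We choose $H$ to contain a $p$-adic matrix $h$ that is not integral. Strong approximation gives rational matrices $\lambda$ that are close to $h$ at $p$ and close to $1$ at all other primes. They are not integral, yet $\lambda\cdot v$ is an integer vector congruent to $v$. To reject these vectors, a program would have to define a normal subgroup of odd prime index by inequalities. Appendix D gives the details.

*Proof of Theorem 3.3.* For (1), sufficiency is Theorem 4.4, and necessity follows from Theorems 5.2 and 5.5. Theorem 4.5 gives sufficiency in (2), since tensor powers of unipotent matrices are unipotent. It also gives sufficiency in (3), using the trivial subgroup. Theorem 5.4 gives necessity in (2), and in (3) unless $\Gamma$ is virtually unipotent.

It remains to treat (3) when $\Gamma$ has an infinite unipotent subgroup $U$ of finite index. As $U$ is finitely generated and nilpotent, there is a surjection $\psi:U\to\mathbb Z$. Let $u\in U$ act on $\mathbb Z^2$ by $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)^{\psi(u)}$. Let $b$ be the induced action of $\Gamma$, and let $w=(1,0)$ in the original copy of $\mathbb Z^2$.

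On $M_n(\mathbb Z)$, define $F(g)=b_gw$ for $g\in\Gamma$, and $F(g)=0$ otherwise. This function is equivariant, and it is computable by Lemma A.1. Given $N$, choose $u\in U$ with $u\equiv1\bmod N$ and $\psi(u)>0$. The entries of $u^j$ grow polynomially in $j$, while $F(u^j)$ grows exponentially. So the conclusion of Lemma 3.5 fails on the orbit of the identity, and $F$ is hard.

Every negative case has produced a hard function, which gives the last claim of the theorem. ∎

## 6 Case Studies

Here "complete" has the meaning of Theorem 3.3: up to rewriting, over all tensor inputs, and with bounded division.

### 6.1 Translations, Rotations and Shears

In homogeneous coordinates, integer translations together with the symmetries of a square form a virtually unipotent group. The integer Heisenberg group is unipotent. For both, the logic is complete for equivariance between tensor actions. The same holds for finite groups, such as the permutations of a fixed set of voters.

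### 6.2 The Fibonacci Matrix

Let $\Gamma$ be generated by $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its closure commutes with this matrix. The commuting elements of $GL_2(\mathbb Z)$ are the units of $\mathbb Z[(1+\sqrt5)/2]$, a group of rank one. So $\Gamma$ is arithmetic, but it is not virtually unipotent. The logic is complete for invariance and incomplete for equivariance.

### 6.3 Two Cubic Recurrences

Let $\Gamma_1$ and $\Gamma_2$ be generated by the companion matrices of $X^3-X-1$ and $X^3-3X-1$. Both are infinite cyclic.

The first polynomial has one real root, so its units have rank one by Dirichlet's theorem. Thus $\Gamma_1$ is arithmetic, and the logic is complete for invariance.

The second defines a totally real cyclic cubic field. Its Galois group acts irreducibly on the rational character space of the two-dimensional norm-one torus. So $\Gamma_2$ is Zariski dense in that torus, whose integer points have rank two. Thus $\Gamma_2$ is not arithmetic. No program with bounded division that recognizes the powers of this matrix can be proved invariant.

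## 7 Related Work

**Logics for symmetry.** The logic and its completeness question are due to Mehta and Hsu [2025]. Mehta, Gode and Hsu [2027] give a different logic, with differential forms as assertions, which is complete for loop-free commands. Kammar and Pretnar [2026] build equivariant functions by moving inputs to canonical representatives. They take the canonising map as given, whereas we must also prove the symmetry of the code that finds the orbit.

**Relational Hoare logics.** Nagasamudram and Naumann [2021] and Nagasamudram et al. [2023] prove alignment completeness for lockstep rules and for richer systems. Our hard functions obstruct any system that forces runs on related inputs to take equally many steps. They do not obstruct systems with one-sided rules.

**Symmetric computation and lower bounds.** The question of whether a language expresses all computable symmetric functions goes back to Chandra and Harel [1980] for databases. Bojańczyk and Toruńczyk [2018] study it for sets with atoms. In those settings the primitive operations respect the symmetry, while ours need not. Mansour et al. [1991] show that no finite computation tree decides coprimality. Their bound concerns one problem, but it allows unrestricted division. The symbolic execution in Lemma 3.5 is standard in that area.

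**Matrix groups.** Separation of orbits of polycyclic groups by congruences is classical [Formanek 1976; Segal 1983]. Stebe [1987] gives a related residual property that holds for virtually polycyclic groups and fails for groups with a nonabelian free subgroup. Failures of the local-global principle for integer orbits are also well known [Borovoi and Rudnick 1995]. Our construction in Section 5.3 resembles the classical examples of isogenies that do not preserve congruence subgroups. What we add is control of inequalities, for arbitrary Zariski closures.

The use of rescaled limits of minimal rank comes from Goldsheid and Margulis [1989] and Abels et al. [1995]. Finite sign groups of Zariski dense semigroups appear in Guivarc'h and Raugi [2007].

## 8 Conclusion

For tensor inputs and programs with bounded division, we have determined exactly when rewriting makes symmetry logic complete. Three directions remain open.

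**Unrestricted division.** Our positive results persist if arbitrary divisions count as single steps. We have not proved the negative results in that model, because Lemma 3.5 fails there.

**Single actions.** Theorem 3.3 quantifies over all tensor actions. A group on the negative side can still have individual actions for which rewriting suffices.

**Efficiency.** Our programs use exhaustive search, and we claim no useful bound on their running time. It would be interesting to know when provability costs only polynomial overhead.

## A Classical Results

We use quantifier elimination over $\mathbb R$ and $\mathbb C$, the basic structure theory of algebraic groups [Borel 1991; Platonov and Rapinchuk 1994], and the following theorems.

- **(F1)** A virtually solvable subgroup of $GL_k(\mathbb Z)$ is virtually polycyclic (Mal'cev). In a virtually polycyclic group, two non-conjugate elements remain non-conjugate in some finite quotient (Remeslennikov, Formanek). See Segal [1983].
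- **(F2)** Let $\mathbf G$ be a linear algebraic group over $\mathbb Q$. The image of $\mathbf G(\mathbb Z)$ under a $\mathbb Q$-homomorphism of linear algebraic groups is discrete in the real points of the target. If $\mathbf G^\circ$ is solvable and has no nontrivial character over $\mathbb Q$, then $\mathbf G(\mathbb R)/\mathbf G(\mathbb Z)$ is compact. See Platonov and Rapinchuk [1994, Ch. 4].
- **(F3)** A unipotent subgroup of $GL_k(\mathbb Z)$ is nilpotent and arithmetic, and its closure is connected and unipotent [Raghunathan 1972, Ch. II]. Orbits of a unipotent algebraic group on an affine variety are closed (Kostant, Rosenlicht; see Borel [1991]).
- **(F4)** (Strong approximation.) Let $\mathbf L$ be simply connected and almost $\mathbb Q$-simple, with $\mathbf L(\mathbb R)$ noncompact. Then $\mathbf L(\mathbb Q)$ is dense in the group $\mathbf L(\mathbb A_f)$ of finite adelic points [Platonov and Rapinchuk 1994, Thm. 7.12].
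- **(F5)** A compact subgroup of $GL_d(\mathbb R)$ is the common zero set of real polynomials [Onishchik and Vinberg 1990].
- **(F6)** Every recursively enumerable subset of $\mathbb Z^r$ has the form $\{p:\exists z\in\mathbb Z^s.\ Q(p,z)=0\}$ for an integer polynomial $Q$. Every finite sequence of natural numbers has the form $j\mapsto c\bmod(1+(j+1)d)$ for suitable $c,d$. See Matiyasevich [1993].

**Lemma A.1.** *Let $\Gamma\le GL_k(\mathbb Z)$ be virtually solvable, and let $v,w\in\mathbb Z^k$. If $w\notin\Gamma v$, then $w\notin\Gamma v+N\mathbb Z^k$ for some $N\ge1$. In particular, membership in $\Gamma v$ is decidable.*

*Proof.* The elements $v$ and $w$ are not conjugate in the virtually polycyclic group $\mathbb Z^k\rtimes\Gamma$. By (F1), they are not conjugate in some finite quotient. Its kernel contains some $N\mathbb Z^k$, which proves the first claim.

The finite set $\Gamma v\bmod N$ can be computed by closing under the generators. So both the orbit and its complement are recursively enumerable. ∎

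## B Appendix for Section 3

*Proof of Lemma 3.4.* Let $T(C,\sigma)$ be the total number of steps. Then $T=\max_wT_w$, since the last step assigns a variable that is not yet settled. We use induction on the derivation.

*SKIP, ASSGN, SEM-ASSGN.* Here $T_w$ does not depend on the state.

*CONST, ID.* Here $T_w=0$ for $w\in W$.

*LIFT, CONS-1, CONS-2, DIR-PROD.* Each $w\in W$ occurs in the post-condition of a premise. That premise's pre-action contains all the transformations in question.

*FREE-PROD.* Each $T_w$ is invariant under both actions, and hence under the group they generate.

*IF.* The two runs take the same branch, and the induction hypothesis applies to it.

*SEQ.* The first premise has a post-condition over $\mathit{Vars}$. So every $T_w(C_1,\cdot)$ is invariant, and therefore so is $T(C_1,\cdot)$. By soundness, the two intermediate states are related by the intermediate action. Thus $T_w(C_2,[\![C_1]\!]\sigma)$ is invariant for $w\in W$. If $C_2$ contains an assignment to $w$, then
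$$T_w(C_1;C_2,\sigma)=T(C_1,\sigma)+T_w(C_2,[\![C_1]\!]\sigma).$$
Otherwise it equals $T_w(C_1,\sigma)$. Both quantities are invariant.

*WHILE, FOR.* Neither the body nor the action changes a variable outside $V$. By soundness, the states of the two runs are therefore related by an element of $G$ after each iteration. So the runs perform equally many iterations. All assigned variables lie in $V$, so by induction corresponding iterations have the same $T_w$ and $T$. ∎

*Proof of Lemma 3.5.* Call the intersection of a semialgebraic set with a coset of some $N\mathbb Z^k$ a *cell*. We claim that for every $t$, the inputs split into finitely many cells with two properties. On each cell, the control flow is constant through the first $t$ steps, or until termination if that comes sooner. At that point, each variable is a polynomial over $\mathbb Q$ in the input.

We use induction on $t$. The state does not change between steps. So splitting by which variables are zero determines all branching before the next assignment. We then evaluate its expression from the inside out.

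Ring operations preserve polynomials, and a comparison needs a split by sign. For a division, we first split by the value $q$ of the divisor, which has finitely many possibilities. The case $q=0$ is immediate. Otherwise write the dividend as $Q(x)/d$ with $Q\in\mathbb Z[x]$ and $d\ge1$. Its remainder modulo $q$ depends only on $x\bmod d|q|$. After splitting by this residue, the remainder is constant and the quotient is a polynomial. This proves the claim.

Now let $t$ be the bound on $\Gamma v$, and split once more by which variables are zero. Whether the outputs are settled within $t$ steps is then constant on each cell. So $F$ is a polynomial on every cell that meets $\Gamma v$. Let $N$ be a common multiple of the moduli, and keep the cells that meet $\Gamma v\cap(v+N\mathbb Z^k)$. ∎

## C Appendix for Section 4

### C.1 Initializing the Output

Let $I$ be the assertion over $\mathit{Vars}$ that acts by $a$ on $x$, by $b$ on $y$, and trivially elsewhere.

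**Lemma C.1.** *There is a sequence of assignments $\mathit{Zero}$, dividing only by $2$, that preserves $x$, sets $y$ to $0$, and satisfies $\vdash(\Gamma,a_x)\ \mathit{Zero}\ I_{\mathbf{eq}}$.*

*Proof.* Let $f$ be a fresh variable. The map $\iota(z)=z+[z\ge0]$ is a bijection from $\mathbb Z$ to $\mathbb Z\setminus\{0\}$. The program starts with $f:=0$. For $j=1,\dots,m$, it then makes the following three assignments. Each is written as a conditional expression that changes nothing unless $y_1=\dots=y_{j-1}=0$.

1. $f:=f+(y_j\bmod2)$.
2. When $f\in\{0,1\}$, set $y_j$ to $0$ if $y_j\equiv f\pmod 2$, and to $\iota(y_j\operatorname{div}2)$ otherwise.
3. When $y_j=0$, set $f:=f-[f\ge1]$.

Call these maps $s_1,\dots,s_{3m}$, acting on the space $X$ of pairs $(f,y)$. Put $R_0=\{f=0\}$ and $R_i=s_i(R_{i-1})$.

Before block $j$, the current set is $\{f=y_1=\dots=y_{j-1}=0\}$. In each $(f,y_j)$-plane that meets it, the set evolves as
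$$\{0\}\times\mathbb Z\ \to\ \{(0,\text{even}),(1,\text{odd})\}\ \to\ \{(0,0),(1,0)\}\ \to\ \{(0,0)\}.$$
In particular, $R_{3m}$ is the origin.

The first assignment is a bijection. The second maps the remaining points of each line $f\in\{0,1\}$ bijectively onto its points with $y_j\ne0$. The third maps the remaining points of the line $y_j=0$ bijectively onto its points with $f\ne0$. So every $s_i$ restricts to a bijection $X\setminus R_{i-1}\to X\setminus R_i$. These bijections, their inverses and the sets $R_i$ are all given by expressions.

Let $B_{3m}$ act by $b$ on $y$ and fix $f$. It fixes the origin. Working backwards, let $B_{i-1}$ be trivial on $R_{i-1}$ and equal to $s_i^{-1}B_is_i$ on the complement. These are group actions given by expressions, and $s_i$ is equivariant from $B_{i-1}$ to $B_i$. The initial assignment $f:=0$ lands in $R_0$, so it is equivariant from the trivial action to $B_0$.

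Combine each $B_i$ with $a$ on $x$ and the trivial action on the other variables. Then SEM-ASSGN and SEQ give the triple. ∎

### C.2 The Search Loop

*Proof of Theorem 4.2.* By (F6), a parameter $p$ is good exactly when $Q(p,z)=0$ for some $z$. Absorb $z$ into $p$, and multiply $\theta$ by $[Q=0]$. Now, for *every* $p\in\mathbb Z^r$:

- $\theta(\cdot,p)$ is invariant;
- $\theta(\cdot,p)\,\eta(\cdot,p)=\theta(\cdot,p)\,F$ is equivariant, because $b$ fixes $0$.

Every $x$ still has some $p$ with $\theta(x,p)=1$.

Take fresh variables $i,u,c$, and let $p$ abbreviate the tuple of expressions
$$p_j=\big((i\operatorname{div}(2u+1)^{j-1})\bmod(2u+1)\big)-u,\qquad j=1,\dots,r.$$
The program is:

```
1. Zero;
2. i := 0;  u := 0;  c := 1;
3. while c do {
4.    y_1 := y_1 + θ(x,p)·η_1(x,p);  ... ;  y_m := y_m + θ(x,p)·η_m(x,p);
5.    c := 1 − θ(x,p);
6.    i := (i + 1) mod (2u + 1)^r;
7.    u := u + [i = 0]
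8. }
```

If the loop ran forever from some state, $i$ would return to $0$ infinitely often and $u$ would tend to infinity. For each large $u$, the tuple $p$ runs through $[-u,u]^r$, so some iteration would have $\theta=1$. Thus the loop terminates from every state.

In a run of the whole program, $y$ stays $0$ until the last iteration, which adds $F(x)$. In the first $t$ steps, only finitely many values of $i$, $u$ and $p$ are used. So the program has bounded division, by Definition 4.1(1).

For the derivation, Lemma C.1 establishes $I$ after line 1. Each assignment in lines 2 and 5–7 writes an invariant value to a variable that $I$ neither changes nor reads. These preserve $I$ by SEM-ASSGN.

Each assignment in line 4 is a bijection of $\Sigma$ whose inverse is given by an expression. Conjugating by these bijections in turn gives assertions and valid triples for them. Their composite is $y\mapsto y+\theta\eta$, which commutes with $I$. So the last of these assertions is $I$ again.

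Since $I$ fixes $c$, the rules SEQ and WHILE establish $I$ at the end. Finally, CONS-1 restricts $I$ to $(\Gamma,b_y)$. ∎

### C.3 Testing Orbits

*Proof of Lemma 4.3.* The group $\mathbf G^\circ$ is solvable. A character of $\mathbf G^\circ$ over $\mathbb Q$ maps $\mathbf G^\circ(\mathbb Z)$ to a subgroup of $\mathbb Q^\times$ with bounded denominators, and so into $\{\pm1\}$. By density and connectedness, the character is trivial.

By (F2) and arithmeticity, $\mathbf G(\mathbb R)=\Gamma\Omega$ for a compact set $\Omega$. Fix an integer $R$ such that $\|\omega\cdot v\|\le R\|v\|$ for all $\omega\in\Omega$ and all $v$, in the maximum norm.

For $N\ge1$, call $(v,N)$ *separating* if every $w\in\Gamma v+N\mathbb Z^k$ with $\|w\|\le R\|v\|$ lies in $\Gamma v$. Only finitely many $w$ satisfy the norm bound. So separating pairs are recursively enumerable, and by Lemma A.1 every $v$ has one. For such a pair,
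$$\Gamma v=\mathbf G(\mathbb R)v\ \cap\ (\Gamma v+N\mathbb Z^k).\tag{1}$$
Indeed, if $x=\gamma\omega\cdot v$ lies in the right side, then $w=\gamma^{-1}\cdot x$ meets both conditions above, so it lies in $\Gamma v$.

By quantifier elimination, the relation $x\in\mathbf G(\mathbb R)v$ is a Boolean combination of integer polynomial inequalities in $(x,v)$. Encode residues by $\nu_N(x)=\sum_{j=1}^k(x_j\bmod N)N^{j-1}$, and put
$$\theta(x,p)=[x\in\mathbf G(\mathbb R)v]\cdot\big[\,c\bmod(1+(\nu_N(x)+1)d)=1\,\big].$$
For fixed $p$, its divisors are bounded.

We admit $p=(v,N,c,d)$ when $(v,N)$ is separating and the second factor is the indicator function of $\Gamma v+N\mathbb Z^k$. The latter is a finite check, and suitable $c,d$ exist by (F6). Equation (1) finishes the proof. ∎

### C.4 Transporting Outputs

*Proof of Theorem 4.5.* Replace $\Gamma$ by its image in $GL_k\times GL_m$. Let $U$ be a unipotent subgroup of finite index, with closure $\mathbf U$. Subscripts denote stabilizers. Let $F$ be total, computable and equivariant.

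*Stabilizers.* Let $w=F(v)$. We claim that $\mathbf U_v\subseteq\mathbf U_w$. Any $g\in\mathbf U_v(\mathbb Q)$ has a positive power with integer entries, by the binomial expansion of $(1+(g-1))^j$. By (F3), a further power lies in $U_v$, and so fixes $w$. A unipotent matrix has the same fixed vectors as its positive powers, so $g$ fixes $w$. Rational points are dense in the unipotent $\mathbb Q$-group $\mathbf U_v$, which proves the claim.

*A degree bound.* Let $Y$ be the set of complex pairs $(v,w)$ with $\mathbf U_v\subseteq\mathbf U_w$. Let $Y_D\subseteq Y$ consist of the pairs for which some polynomial map $P$ of degree at most $D$ satisfies
$$P(gv)=gw\tag{2}$$
for all $g\in\mathbf U$. All these sets are constructible, by quantifier elimination.

For $(v,w)\in Y$, the map $gv\mapsto gw$ is regular on $\mathbf Uv\cong\mathbf U/\mathbf U_v$. This orbit is closed by (F3), so the map extends to a polynomial. Thus $Y=\bigcup_DY_D$. Since $\mathbb C$ is uncountable, a countable constructible cover of a constructible set has a finite subcover. So $Y=Y_D$ for some $D\ge1$.

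*Effectivity.* For integer $v,w$, the equations (2) with $g\in U$ are linear over $\mathbb Q$ in the coefficients of $P$. So $P$ can be chosen rational.

Whether a given rational $P$ satisfies these equations is decidable. They are linear conditions on the span of the vectors of monomials of degree at most $D$ at the points $(gv,gw)$. The group $U$ acts linearly on such vectors, so we can compute the span by closing under its generators.

*The scheme.* Write $\Gamma=\bigcup_{i=1}^sU\gamma_i$. The image of $U$ in $GL_k$ is solvable and arithmetic by (F3). So Lemma 4.3 gives an orbit test $\theta_U$ for it.

A good parameter consists of a vector $v$ and, for each $v_i=\gamma_iv$:

- a parameter $p_i$ from Lemma 4.3 for the vector $v_i$;
- an integer polynomial map $Q_i$ of degree at most $D$, and an integer $d_i\ge1$, such that $Q_i(gv_i)=d_i\,gF(v_i)$ for all $g\in U$.

Good parameters have a fixed length, are recursively enumerable, and exist for every $v$. Let $\theta$ be the disjunction of the tests $\theta_U(x,p_i)$, which defines $\Gamma v$. Let $\eta$ be $Q_i(x)\operatorname{div}d_i$ for the first test that succeeds, and $0$ if none does. This is a scheme for $F$, so Theorem 4.2 applies. ∎

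## D Appendix for Section 5

### D.1 The Separation Theorem

*Proof of Theorem 5.1.* The common closure is irreducible, and every coset $\lambda\Gamma_0$ is dense in it. Hence:

> $(*)$ Finitely many polynomial functions on $\Lambda$, none identically zero, are simultaneously nonzero at some point of any given coset $\lambda\Gamma_0$.

A *test* is a tuple $P=(P_1,\dots,P_s)$ of nonzero polynomial functions on $\Lambda$, together with a set $E\subseteq\{\pm1\}^s$, such that
$$\lambda\in\Gamma_0\ \Longrightarrow\ \operatorname{sgn}P(\lambda)\in E\ \Longrightarrow\ \lambda\in\Delta$$
whenever no $P_j(\lambda)$ vanishes. The polynomials defining $S$ give a test, once we discard those that vanish on all of $\Lambda$.

Let $W_j$ be the span of the right translates of $P_j$. It is finite-dimensional, and $\Lambda$ acts on it by $(\rho_j(\lambda)f)(z)=f(z\lambda)$. The matrix entries of $\rho_j(\lambda)$ are polynomial in $\lambda$. Fix a test that minimizes $\sum_j\dim W_j$.

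Let $\Pi$ be the closure of $\rho(\Gamma_0)$ in the compact space
$$\prod_{j=1}^s\big(\operatorname{End}(W_j)\setminus\{0\}\big)/\mathbb R_{>0}.$$
Say that a product in this space is *defined* if none of its components is zero. Multiplication is continuous where defined, so $\Pi$ is closed under defined products.

For $A$ in this space and $x,y\in\Lambda$, put
$$\varepsilon(x,A,y)=\big(\operatorname{sgn}\,(A_j\rho_j(y)P_j)(x)\big)_j.$$
Then $\varepsilon(x,\rho(\lambda),y)=\operatorname{sgn}P(x\lambda y)$. Where $\varepsilon$ has no zero entry, it is locally constant in $A$. The translates of $P_j$ span $W_j$, so two uses of $(*)$ give, for every $A$, elements $y,x\in\Gamma_0$ for which $\varepsilon(x,A,y)$ has no zero entry.

**Step 1: for every $A\in\Pi$, the product $A\rho(x)A$ is defined for some $x\in\Gamma_0$.** Fix representatives $A_j$, and choose $y\in\Gamma_0$ such that all $P_j'=A_j\rho_j(y)P_j$ are nonzero.

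If no $P'_j(\lambda)$ vanishes, approximating $A$ gives $\operatorname{sgn}P'(\lambda)=\operatorname{sgn}P(\lambda\gamma y)$ for some $\gamma\in\Gamma_0$. Right multiplication by $\gamma y$ preserves both $\Gamma_0$ and $\Delta$. So $(P',E)$ is a test.

Since $P_j'\in W_j$, minimality implies that the translates $\rho_j(x)P'_j$ span $W_j$. The nonzero map $A_j$ cannot kill all of them. So $A_j\rho_j(x)A_j$ is not identically zero in $x$, and $(*)$ gives one $x\in\Gamma_0$ that works for all $j$.

**Step 2: $\Pi$ contains a compact group.** Choose $A\in\Pi$ minimizing $\sum_j\operatorname{rank}A_j$. By Step 1, after replacing $A$ by $\rho(x)A$ we may assume that $A^2$ is defined. Minimality gives $\operatorname{rank}A_j^2=\operatorname{rank}A_j$. So $W_j=I_j\oplus K_j$, where $I_j$ and $K_j$ are the image and kernel of $A_j$. Put
$$M=\{B\in\Pi:B_jW_j\subseteq I_j\text{ and }B_jK_j=0\text{ for all }j\}.$$
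This set is compact and contains $A$. By minimality of rank, each $B_j$ restricts to an automorphism of $I_j$. Thus $M$ is a nonempty compact subsemigroup of the topological group $\prod_jGL(I_j)/\mathbb R_{>0}$, and is therefore a subgroup. Its identity $e\in\Pi$ is the tuple of projections onto $I_j$ along $K_j$.

**Step 3: only signs distinguish $\Lambda$ from $\Gamma_0$.** Let $O$ be the set of $\lambda\in\Lambda$ for which every $e_j\rho_j(\lambda)e_j$ is invertible on $I_j$. It is the nonvanishing set of a polynomial $\delta$, the product of the determinants, and $\delta(1)=1$. For $\lambda\in O$, put $\mu(\lambda)=e\rho(\lambda)e$. If $\gamma\in O\cap\Gamma_0$, then $\mu(\gamma)\in M$.

Let $\operatorname{Ad}$ be the conjugation action of $\prod_jGL(I_j)/\mathbb R_{>0}$ on $\bigoplus_j\operatorname{End}(I_j)$. Its kernel is $\{\pm1\}^s$. By (F5), $\operatorname{Ad}(M)$ is the common zero set of some polynomials.

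For each such polynomial $Q$, the product of $Q(\operatorname{Ad}\mu(\lambda))$ with a high power of $\delta(\lambda)$ extends to a polynomial on $\Lambda$ that vanishes outside $O$. It vanishes on $\Gamma_0$, and hence on $\Lambda$. So $\operatorname{Ad}\mu(\lambda)\in\operatorname{Ad}(M)$ for all $\lambda\in O$. We can therefore choose $\chi(\lambda)\in\{\pm1\}^s$ with
$$\chi(\lambda)\,\mu(\lambda)\in M.$$

**Step 4: the signs determine the coset.** Fix $\gamma_i\in\Gamma_0$ with $\rho(\gamma_i)\to e$. Suppose $\lambda,\lambda'\in O$ and $\chi(\lambda)=\chi(\lambda')$. The signs cancel, so $B=\mu(\lambda)\mu(\lambda')$ lies in $M\subseteq\Pi$.

Choose $x,y\in\Gamma_0$ such that $\varepsilon(x,B,y)$ has no zero entry. Since $B$ is a limit of elements of $\rho(\Gamma_0)$, this sign vector lies in $E$. We also have $\rho(\gamma_i\lambda\gamma_i\lambda'\gamma_i)\to B$. So, for large $i$,
$$\operatorname{sgn}P(x\gamma_i\lambda\gamma_i\lambda'\gamma_iy)=\varepsilon(x,B,y)\in E.$$
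The argument of $P$ therefore lies in $\Delta$. Removing its outer factors gives
$$\lambda\gamma_i\lambda'\in\Delta\quad\text{for all large }i.\tag{3}$$

Applying (3) to both $(\lambda,\lambda)$ and $(\lambda,\lambda')$ gives $\lambda^{-1}\lambda'\in\Delta$. Every coset $\lambda\Delta$ meets $O$ by $(*)$, so there are at most $2^s$ cosets. If $\Delta$ is normal, then (3) with $\lambda'=\lambda$ shows that every coset has trivial square. ∎

### D.2 Nonsolvable Groups

*Proof of Theorem 5.5.*

**Step 1: a group with strong approximation.** The group $\mathbf G^\circ$ is not solvable. So its quotient by its solvable radical is a nontrivial semisimple group. The image of $\Gamma\cap\mathbf G^\circ$ in this quotient is Zariski dense, hence infinite, and it is discrete by (F2). So the quotient has noncompact real points.

By the Levi decomposition over $\mathbb Q$, some connected semisimple $\mathbb Q$-subgroup of $\mathbf G^\circ$ is isogenous to this quotient. Its simply connected cover is a product of almost $\mathbb Q$-simple groups. One factor $\mathbf L$ has noncompact real points. Thus (F4) applies to $\mathbf L$, and there is a $\mathbb Q$-homomorphism $\pi:\mathbf L\to\mathbf G^\circ$ with finite kernel.

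**Step 2: a hidden stabilizer that is not integral.** Let $\mathbf T$ be a maximal torus of $\mathbf L$ defined over $\mathbb Q$. Choose a prime $\ell$ larger than $n+1$ and than the order of the center of $\mathbf L$. In particular, $\ell$ is odd.

Let $K$ be a Galois number field that splits $\mathbf T$ and contains the $\ell$th roots of unity. Choose a prime $p$ that splits completely in $K$, and embed $K$ in $\mathbb Q_p$. The $\ell$-torsion subgroup $\mathbf T[\ell]$ lies in $\mathbf T(K)$.

Take $1\ne\tau\in\mathbf T[\ell]$. It is not central, so $\alpha(\tau)\ne1$ for some root $\alpha$. The corresponding root subgroup satisfies
$$u_\alpha(s)\,\tau\,u_\alpha(s)^{-1}=u_\alpha\big((1-\alpha(\tau))s\big)\,\tau.$$
The image of the right side under $\pi$ is a nonconstant matrix polynomial in $s$. So for some $s\in\mathbb Q_p$, it has an entry outside $\mathbb Z_p$.

This is an open condition on the conjugating element, and $\mathbf L(\mathbb Q)$ is dense in $\mathbf L(\mathbb Q_p)$ by (F4). Hence there is $z\in\mathbf L(\mathbb Q)$ with
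$$h=\pi(z\tau z^{-1})\notin GL_n(\mathbb Z_p).$$
The group $H=\pi(z\mathbf T[\ell]z^{-1})$ satisfies the hypotheses of Lemma 5.3. Let $v$ be the resulting vector, and put $Y=GL_n(\mathbb Z)\cdot v$. The indicator function of $Y$ is computable and $\Gamma$-invariant.

**Step 3: impostors.** Suppose that this function has an implementation with bounded division that is bounded on $\Gamma v$. Take $N$ and $S$ from Corollary 3.6. For each prime $q$, put
$$J_q=\{g\in GL_n(\mathbb Z_q):g\equiv1\bmod N\mathbb Z_q\},\qquad\text{and let}\qquad J=\bigcap_{i=0}^{\ell-1}h^iJ_ph^{-i}.$$
The open group $J$ is normalized by $h$ and has index $\ell$ in $J\langle h\rangle$. Since $\ell$ is prime and $h$ is not integral, $J\langle h\rangle\cap GL_n(\mathbb Z_p)=J$. Define
$$\Lambda=\{\lambda\in\mathbf G^\circ(\mathbb Q):\lambda\in J\langle h\rangle,\ \text{and }\lambda\in J_q\text{ for all }q\ne p\},$$
$$\Delta=\Lambda\cap GL_n(\mathbb Z),\qquad\Gamma_0=\Gamma\cap\Lambda.$$
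Then $\Delta$ is the kernel of the homomorphism $\Lambda\to J\langle h\rangle/J$.

This homomorphism is onto. Indeed, $Jh\times\prod_{q\ne p}J_q$ is open in $GL_n(\mathbb A_f)$. Its preimage under $\pi$ contains the point equal to $z\tau z^{-1}$ at $p$ and to $1$ elsewhere. By (F4), the preimage contains a rational point. Hence
$$\Lambda/\Delta\cong\mathbb Z/\ell\mathbb Z.\tag{4}$$

The group $\Gamma_0$ contains every element of $\Gamma\cap\mathbf G^\circ$ that is congruent to $1$ modulo $Np^j$, for some large $j$. So $\Gamma_0$, $\Delta$ and $\Lambda$ all have Zariski closure $\mathbf G^\circ$.

**Step 4: the contradiction.** Let $\lambda\in\Lambda$. At a prime $q\ne p$, we have $\lambda\cdot v\in v+N\mathbb Z_q^k$ because $\lambda\in J_q$. At $p$ the same holds, because $h\cdot v=v$ and $J\subseteq J_p$. The vector $\lambda\cdot v$ is rational, so it lies in $v+N\mathbb Z^k$.

Corollary 3.6 therefore applies to every $\lambda\in\Lambda$. It gives $\Gamma_0\subseteq S$. It also shows that $\lambda\in S\cap\Lambda$ implies $\lambda\cdot v\in Y$, and then $\lambda\in GL_n(\mathbb Z)$ by Lemma 5.3(2). Thus
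$$\Gamma_0\subseteq S\cap\Lambda\subseteq\Delta.$$
By Theorem 5.1, every element of $\Lambda/\Delta$ has trivial square. This contradicts (4), since $\ell$ is an odd prime. ∎
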